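\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\MSD}{\mathrm{MSD}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{When Reciprocity Makes Adaptive Clustering Collapse: Diffusion LMS over Fully Connected Multitask Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion LMS with adaptive clustering was introduced by Chen, Richard and Sayed for networks whose nodes do not know which neighbors share their task. Its reciprocity option reuses the learned combination weights to exchange gradients. In this paper, we show that this option can destroy clustering permanently. We consider fully connected networks of $N$ nodes, filters of length $L$, independent Gaussian data with nonzero noise, and sufficiently small step-sizes. The outcome is governed by the Lyapunov exponent of an explicit random matrix. If it is negative, then from any initial state, with probability one, the weights become uniform and all nodes merge into one centralized LMS filter. For distinct tasks, the steady-state mean-square deviation then fails to vanish with the step-size. If the exponent is positive, the unnormalized algorithm collapses with probability zero, unless it starts collapsed. For this algorithm with white regressors, we prove collapse for all tasks and noise levels when $N\ge3$ and $L\ge2500$, or $N\ge20$ and $L\ge200$. No such statement holds for two nodes. For large networks with sufficiently close tasks, collapse occurs if, and only if, $L\ge7$. Finally, the normalized algorithm collapses for any $N$ and $L$ if the reference signals and its regularization constant are small enough.
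\end{abstract}

\section{Introduction}

Diffusion strategies let a network of nodes estimate parameters from streaming data through local exchanges. With fixed combination weights, their errors obey linear recursions and their performance is well understood~\cite{CS10,Sayed14}. In multitask networks, different nodes seek different parameter vectors. Known clusters can be built into the algorithm~\cite{CRS14}. Unknown clusters have to be learned together with the parameters, and the recursions become nonlinear.

Several solutions have been proposed for the second situation. Zhao and Sayed~\cite{ZS12} adapted the combination weights to the distances between estimates. Chen, Richard and Sayed~\cite{CRS15} quantified the bias that fixed weights produce in a multitask environment. To remove it, they designed a rule for the combination matrix $A$ that is meant to be less sensitive to initialization than the rule of~\cite{ZS12}. They also proposed a \emph{reciprocity principle}, which sets the gradient exchange matrix to $C=A^\top$ and gave a further gain in their simulations, and an optional gradient normalization against premature convergence. Related rules were later derived for combine-then-adapt strategies~\cite{CRS15b} and for noisy links~\cite{Nassif16}.

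The clustering algorithm of~\cite{CRS15} is supported there by simulations. The guarantees that we know of concern other schemes. In~\cite{ZS15} and~\cite{KSZ17}, the probabilities of clustering errors are shown to decay exponentially as the step-size decreases, and both schemes maintain a recursion that the clustering decisions do not affect. On the negative side, it is remarked in~\cite{KSZ17} that adaptive weights may miss valid links, and malicious nodes can exploit such weights~\cite{LAK20}.

The aim of this work is to determine whether a comparable guarantee is possible with reciprocity. We shall show that it is not, even when all nodes are honest and follow the Gaussian model simulated in~\cite{CRS15}. On a fully connected network, exact agreement with uniform weights is an absorbing condition, whatever the tasks. We call convergence to this condition \emph{collapse}. For such networks and small step-sizes, we prove the following.
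\begin{itemize}
\item If a Lyapunov exponent $\gamma$ is negative, collapse occurs with probability one from every initial state, including a perfectly clustered one (Theorem~\ref{th:neg}). If $\gamma>0$, the unnormalized algorithm collapses with probability zero from every non-collapsed state (Theorem~\ref{th:pos}).
\item For the unnormalized algorithm with white regressors, three or more nodes and long filters, $\gamma<0$ however far apart the tasks are and however weak the noise is (Theorem~\ref{th:long}). With distinct tasks and the initialization of~\cite{CRS15}, the entire learning curve then stays above a positive constant that does not depend on the step-size (Corollary~\ref{co:transient}).
\item For the same algorithm and regressors, and sufficiently close tasks, two nodes do not collapse, while large networks collapse exactly when the filter has at least seven coefficients (Theorem~\ref{th:seven} and Corollary~\ref{co:seven}).
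\item Normalization does not remove the phenomenon. For a small regularization constant, rescaling the reference signals is enough to produce it (Corollary~\ref{co:norm}).
\end{itemize}
These results concern the exact nonlinear recursion. They make no claim about other topologies or about the choice $C=I$.

The principle that a transverse Lyapunov exponent decides whether an invariant set attracts is classical. See Baxendale~\cite{Bax91}, and Bena\"im and Strickler~\cite{BS19}, whose combination of local stability with accessibility we follow. Lemma~\ref{le:local} uses a standard linearization argument, of the kind developed in~\cite{EPS11}. The use of stable laws to evaluate exponents goes back to Cohen and Newman~\cite{CN84}. Our contributions are the collapse mechanism, the global analysis of a recursion with singular weights and unbounded states, and the evaluation of its exponent.

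\textbf{Notation.} Vectors are columns, $\one$ is the all-one vector, and $\Pi=\frac1N\one\one^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A superscript $+$ denotes the next time instant. The symbol $\chi_L$ denotes the norm of a standard Gaussian vector of length $L$. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. They may depend on the data model and on a fixed block length $m$, but not on the step-size or the state.

\section{Multitask networks and clustering with reciprocity}

\subsection{Data model and Pareto solution}

Consider $N\ge2$ nodes, every two of which are neighbors. Node $k$ seeks $w_k^\star\in\mathbb{R}^L$ and observes $x_k(n)$ and
\begin{equation}
d_k(n)=x_k^\top(n)\,w_k^\star+z_k(n).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}
(Gaussian data) The regressors $x_k(n)\sim\mathcal{N}(0,R_{x,k})$ and the noises $z_k(n)\sim\mathcal{N}(0,\sigma_{z,k}^2)$ are all mutually independent, with $R_{x,k}>0$ and $\sigma_{z,k}>0$.
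\end{assumption}

The regressors are called \emph{white} if $R_{x,k}=\sigma_{x,k}^2I$ for all $k$. With $\bar R=\frac1N\sum_kR_{x,k}$, the sum of the mean-square-error costs is minimized by the Pareto solution $w^o=\bar R^{-1}\frac1N\sum_kR_{x,k}w_k^\star$. Performance is measured by the mean-square deviation $\MSD(n)=\frac1N\sum_k\E\|w_k(n)-w_k^\star\|^2$. Omitting the time index, we write
\begin{equation}
g_k(w)=x_k(d_k-x_k^\top w),\qquad G(w)=[g_1(w),\dots,g_N(w)],\qquad H=\frac1N\sum_kx_kx_k^\top .
\end{equation}

\subsection{Diffusion LMS with adaptive clustering}

With a common step-size $\mu$ and with reciprocity, one iteration of~\cite[Algorithm 1]{CRS15} reads
\begin{align}
\psi_k&=w_k+\mu\sum_\ell c_{\ell k}\,g_\ell(w_k), \label{eq:adapt}\\
t_k&=\psi_k+\mu\,\phi(q_k),\qquad q_k=g_k(\psi_k),\\
a^+_{\ell k}&=\frac{\|t_k-\psi_\ell\|^{-2}}{\sum_j\|t_k-\psi_j\|^{-2}}, \label{eq:weights}\\
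w_k^+&=\sum_\ell a^+_{\ell k}\,\psi_\ell,\qquad C^+=(A^+)^\top .
\end{align}
The \emph{unnormalized} algorithm has $\phi(q)=q$. The \emph{normalized} algorithm has $\phi(q)=q/(\|q\|+\xi)$, where $\xi>0$ is regarded as part of the model. A \emph{state} $S=(w_1,\dots,w_N,C)$ consists of $N$ vectors and a nonnegative matrix with $C\one=\one$. The initialization suggested in~\cite{CRS15} is $w_k(0)=0$, $C(0)=I$.

Call the data \emph{regular} for $S$ if, for each $k$, at most one of the vectors $t_k-\psi_\ell$ vanishes. Rule~\eqref{eq:weights} extends continuously to regular data. Almost all data are regular, as we see by varying $z_k$ alone. Without normalization, $t_k-\psi_\ell$ is affine in $z_k$ with slope $\mu(1+c_{kk}-c_{k\ell}-\mu c_{kk}\|x_k\|^2)x_k$. This is almost surely (a.s.) nonzero unless $c_{k\ell}=1$, which holds for at most one $\ell$. With normalization, $\phi(q_k)$ a.s.\ agrees with an affine function of $z_k$ at only finitely many points. The states therefore form a Markov chain whose transition law is weakly continuous in $S$. We shall also use the following consequence of~\eqref{eq:weights}:
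\begin{equation}\label{eq:near}
a^+_{\ell k}\,\|t_k-\psi_\ell\|\le\|t_k-\psi_k\|=\mu\|\phi(q_k)\| .
\end{equation}

\subsection{Collapsed states}

A state is \emph{collapsed} if all $w_k$ equal some $w$ and $C=\Pi$. All $\psi_k$ then coincide, so that $A^+=\Pi$. The next state is again collapsed, and the common estimate follows centralized LMS:
\begin{equation}\label{eq:cent}
w^+=w+\frac\mu N\sum_\ell g_\ell(w).
\end{equation}
For small $\mu$ we have $\E(I-\mu H)^2\le(1-\kappa\mu)I$, which has the following standard consequences. Any two solutions of~\eqref{eq:cent} driven by the same data approach each other exponentially fast a.s. There is a stationary solution $w^c(n)$, a function of the data before time $n$, with
\begin{equation}\label{eq:centmom}
\E\,w^c(n)=w^o,\qquad \E\|w^c(n)-w^o\|^2\le K\mu .
\end{equation}
We say that the network \emph{collapses} if $\|A(n)-\Pi\|+\max_k\|w_k(n)-w^c(n)\|$ tends to zero exponentially fast.

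\section{Collapse analysis}

We shall repeatedly need to integrate logarithms of polynomials. A family of random variables is called \emph{light} if its members $X$ satisfy $\Pr\{|X|>t\}\le Ke^{-\kappa t}$ with common constants.

\begin{lemma}\label{le:poly}
\textbf{(Gaussian polynomials)} Let $P\neq0$ be a polynomial of degree at most $d$ in a nondegenerate Gaussian vector, and let $\|P\|_2=(\E P^2)^{1/2}$. Then $\Pr\{|\log(|P|/\|P\|_2)|>t\}\le K_d\,e^{-t/d}$, where $K_d$ depends only on $d$.
\end{lemma}

The lower tail is the Carbery--Wright inequality~\cite[Theorem 8]{CW01}, and the upper tail is Chebyshev's inequality. In particular, if nonzero polynomials of bounded degree depend continuously on a parameter in a compact set, then $\log|P|$ is light and $\E\log|P|$ is continuous.

\subsection{Linearized behavior}

Let $\bar w$ be the average of the $w_k$, let $Y$ have columns $y_k=(w_k-\bar w)/\mu$, and let $\tC=C-\Pi$. Then $Y\one=0$ and $\tC\one=0$, and the state is collapsed exactly when $Y$ and $\tC$ vanish. Step~\eqref{eq:adapt} becomes
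\begin{equation}
\psi_k=\bar w+\mu y_k+\mu\sum_\ell\Big(\frac1N+\tilde c_{\ell k}\Big)\big(g_\ell(\bar w)-\mu x_\ell x_\ell^\top y_k\big).
\end{equation}
To first order in $(Y,\tC)$, the average $\bar\psi$ is the update~\eqref{eq:cent} of $\bar w$, and $(\psi_k-\bar\psi)/\mu$ is the $k$-th column $\Delta_k$ of $\Delta=(I-\mu H)Y+G(\bar w)\tC$. Set $q^\sharp=\phi(q)/\|\phi(q)\|^2$, and let $G^\sharp(w)$ have columns $g_k(w)^\sharp$. Expanding $\|\phi(q_k)+\Delta_k-\Delta_\ell\|^{-2}$ and using $\Delta\one=0$ gives, to first order,
\begin{equation}
a^+_{\ell k}=\frac1N+\frac2N\,(q_k^\sharp)^\top\Delta_\ell .
\end{equation}
The difference $w_k^+-\bar\psi=\sum_\ell(a_{\ell k}^+-1/N)(\psi_\ell-\bar\psi)$ is of second order. Hence the Jacobian of one iteration, at a collapsed state $w$ with successor $w^+$, is the block diagonal map
\begin{equation}\label{eq:jac}
(\delta\bar w;\,Y,\tC)\mapsto\Big((I-\mu H)\,\delta\bar w;\ 0,\ \frac2N\,G^\sharp(w^+)^\top\big[(I-\mu H)Y+G(w)\tC\big]\Big).
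\end{equation}
For small $\mu$, both $w$ and $w^+$ are typically close to $w^o$. This leads us to define
\begin{equation}\label{eq:gamma}
B=\frac2N\,G^\sharp(w^o)^\top G(w^o),\qquad
\lambda_m=\E\log\|B_m\cdots B_1\|,\qquad
\gamma=\lim_{m\to\infty}\frac{\lambda_m}m=\inf_m\frac{\lambda_m}m ,
\end{equation}
where the $B_n$ are independent copies of $B$. The exponent $\gamma$ does not depend on $\mu$. By the Furstenberg--Kesten theorem~\cite{FK60}, the same definition applies to any stationary ergodic matrix sequence with $\E\log^+\|B_n\|<\infty$, and $\frac1m\log\|B_m\cdots B_1\|$ converges a.s.\ to the exponent. Integrability holds here by Lemma~\ref{le:poly}, because $\|q^\sharp\|$ equals $1/\|q\|$ or $1+\xi/\|q\|$.

\begin{lemma}\label{le:irr}
\textbf{(No exceptional direction)} Consider the unnormalized algorithm. For $U=(U_1,U_2)\in\mathbb{R}^{L\times N}\times\mathbb{R}^{N\times N}$, let $T(U)=\frac2NG^\sharp(w^o)^\top(U_1+G(w^o)U_2)$. For all $U\ne0$ and all $N\times N$ matrices $Q\neq0$,
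\begin{equation}\label{eq:irr}
\E\log\|Q\,T(U)\|\ge\log(\|Q\|\,\|U\|)-K .
\end{equation}
Moreover, $\frac1m\E\log\|B_m\cdots B_1u\|\to\gamma$ for every $u\ne0$, and $\gamma$ is a continuous function of the tasks.
\end{lemma}

\begin{IEEEproof}
Choose a nonzero row $a^\top$ of $Q$, a nonzero column $(y,b)$ of $(U_1,U_2)$, and a unit vector $e$ with $e^\top y=\|y\|$. The data can realize $g_k(w^o)=\tau_ke$ for any nonzero $\tau_k$. The corresponding entry of $QT(U)$ is then $\frac2N(\sum_ka_k/\tau_k)(\|y\|+\sum_\ell b_\ell\tau_\ell)$, which is not identically zero. Thus $\|QT(U)\|^2\prod_k\|g_k(w^o)\|^4$ is a nonzero polynomial in the data. Lemma~\ref{le:poly}, applied on $\|Q\|=\|U\|=1$, gives~\eqref{eq:irr} with $K$ locally uniform in the tasks.

Since $T(0,U_2)=BU_2$, we obtain $\lambda_{m-1}-K\le\E\log\|B_m\cdots B_1u\|\le\lambda_m$ for unit $u$, and $\lambda_{m+n+1}\ge\lambda_m+\lambda_n-K$. By superadditivity, $\gamma=\sup_m(\lambda_m-K)/(m+1)$. Each $\lambda_m$ is continuous by Lemma~\ref{le:poly}. So $\gamma$ is locally both a supremum and an infimum of continuous functions.
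\end{IEEEproof}

\subsection{Behavior for a negative exponent}

This subsection covers both algorithms. We show that the estimates remain bounded, that some open set of states leads to collapse, and that this set can be reached from everywhere. Boundedness needs an argument because the effective step-size $\mu\sum_\ell c_{\ell k}$ of node $k$ can be arbitrarily small.

\begin{lemma}\label{le:bounded}
\textbf{(Boundedness)} Let $M=\max_k\|w_k\|$. For sufficiently small $\mu$ and every initial state, $\sup_n\E M(n)^4<\infty$.
\end{lemma}

\begin{IEEEproof}
Let $\alpha=\max\{1,\mu\sum_\ell\|x_\ell\|^2\}$. Since $w_k^+$ is a convex combination of the $\psi_\ell$,
\begin{equation}\label{eq:crude}
M^+\le\alpha M+\mu\sum_\ell\|x_\ell d_\ell\|,\qquad \E\alpha^4\le1+K\mu^4 .
\end{equation}
Call the data \emph{good} if $\|x_j\|+|d_j|\le K$ and $|x_j^\top w_k|\ge\kappa\|w_k\|$ for all $j,k$. The constants can be fixed so that this has probability at least $1/2$ in every state. Suppose that the data are good and that $M$ exceeds a large constant. Then $\alpha=1$ and $\|\psi_j-w_j\|\le K\mu M$. By~\eqref{eq:near}, we also have $\|w_j^+-w_j\|\le K\mu M\le M/4$.

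We claim that $\sum_jc^+_{jk}\ge\kappa$ whenever $\|w_k\|\ge M/2$. Let $u=w_k/\|w_k\|$. Let $\rho=M$ without normalization and $\rho=1$ with it. If $\|\psi_j-w_k\|\le\epsilon M$, then $q_j=-x_jx_j^\top w_k+O(\epsilon M+1)$. For a small constant $\epsilon$, there is thus a constant $\kappa_1>0$ such that every such $j$ satisfies
\begin{equation}\label{eq:inward}
\|\phi(q_j)\|\le K\rho,\qquad u^\top\phi(q_j)\le-2\kappa_1\rho .
\end{equation}
Start at $j=k$, and move from $j$ to a node $\ell$ with $\|t_j-\psi_\ell\|<\kappa_1\mu\rho$ as long as one exists. Each move changes $\psi_j$ by at most $K\mu\rho$, so~\eqref{eq:inward} remains valid during the first $N$ moves if $\mu$ is small. Each move also strictly decreases $u^\top\psi_j$. The walk therefore stops within $N$ moves, at a node $j$ with $\min_\ell\|t_j-\psi_\ell\|\ge\kappa_1\mu\rho$ and $\|t_j-\psi_k\|\le K\mu\rho$. Then $c^+_{jk}=a^+_{kj}\ge\kappa$, as claimed.

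After one good iteration, each node thus has $\|w_k^+\|\le3M/4$ or $\sum_jc_{jk}^+\ge\kappa$. In the latter case, if the next data are also good, the matrix $I-\mu\sum_jc^+_{jk}x_jx_j^\top$ shrinks $w_k^+$ by a factor $1-\kappa\mu$. Two good iterations, which have probability at least $1/4$, therefore give $M(n+2)\le(1-\kappa\mu)M(n)+K\mu$. In all other cases we use~\eqref{eq:crude} twice. For large $M(n)$, the resulting multiplier of $M(n)$ has conditional fourth moment at most $(1+K\mu^4)^2-\kappa\mu/4<1$. Minkowski's inequality gives $(\E M(n+2)^4)^{1/4}\le(1-\kappa\mu)(\E M(n)^4)^{1/4}+K$.
\end{IEEEproof}

\begin{lemma}\label{le:local}
\textbf{(Local attraction)} Suppose $\gamma<0$. For every sufficiently small $\mu$, some collapsed state has an open neighborhood $\mathcal{U}$ from each point of which the network collapses with probability at least $1/2$.
\end{lemma}

\begin{IEEEproof}
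Let $F_n$ map $u=(\bar w-w^c(n);Y,\tC)$ to the same quantity at time $n+1$. The sequence $F_n$ is stationary and ergodic, $F_n(0)=0$, and the Jacobian $J_n$ at $0$ is~\eqref{eq:jac} with $w=w^c(n)$.

At any collapsed state, $\|q_k\|^2$ is a polynomial of degree at most eight in $(x,z)$, in which $x_{k,1}^2z_k^2$ has coefficient one. By Lemma~\ref{le:poly}, $\log^+(1/\|q_k\|)$ is light, uniformly in $w$ and $\mu$. Consider
\begin{equation*}
B_n^\mu=\frac2N\,G^\sharp(w^c(n+1))^\top G(w^c(n)),
\end{equation*}
formed with the data of time $n$. By~\eqref{eq:centmom}, $B_n^\mu\to B_n$ in probability as $\mu\to0$, and $\log^+\|B_n^\mu\|$ is uniformly integrable. Choose $m$ with $\lambda_m<0$. Fatou's lemma gives $\E\log\|B_m^\mu\cdots B_1^\mu\|<0$ for small $\mu$. The $(Y,\tC)$ block of $J_n$ then has a negative exponent. So does the block $I-\mu H$, by mean-square stability. Hence $J_n$ has a negative exponent.

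Fix such a $\mu$. Group the iterations into blocks of equal length, and let $\bar F_j$ and $\bar J_j$ be the composed map and its Jacobian over block $j$. For long enough blocks and small $\eta\in(0,1)$, we have $\E\log(\|\bar J_0\|+\eta)<0$. By Taylor's formula,
\begin{equation*}
\|\bar F_j(u)-\bar J_ju\|\le K_j\|u\|^2\qquad\text{for }\|u\|\le1/K_j ,
\end{equation*}
and the iterates inside the block have norm at most $K_j\|u\|$. Here $K_j\ge1$ can be taken to be a polynomial, depending on $\mu$, in the norms of the data, $\|w^c(n)\|$ and $1/\|q_k(n)\|$ along the collapsed trajectory in that block. Thus $\E\log K_j<\infty$, and $\frac1j\log K_j\to0$ a.s.

By the ergodic theorem, $\pi_j=\prod_{i<j}(\|\bar J_i\|+\eta)$ decays exponentially a.s. Therefore $\varrho=\eta/\sup_j(K_j\pi_j)$ is a.s.\ positive. If $\|u(0)\|\le\varrho$, induction shows that the deviation after $j$ blocks is at most $\pi_j\|u(0)\|$, so the network collapses. Since $w^c(0)$ is independent of the subsequent data, there are a deterministic $w$ and $\varrho_0>0$ with $\Pr\{\varrho\ge\varrho_0\mid w^c(0)=w\}\ge1/2$. Take for $\mathcal{U}$ the open ball of radius $\varrho_0$ around the collapsed state $w$.
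\end{IEEEproof}

\begin{lemma}\label{le:access}
\textbf{(Accessibility)} From any state, any open neighborhood $\mathcal{U}$ of a collapsed state is reached in four iterations with positive probability.
\end{lemma}

\begin{IEEEproof}
Write $S\leadsto S'$ if $S'$ lies in the support of the transition law from $S$. By weak continuity, it suffices to find four such moves that end in $\mathcal{U}$. The pairs $(x_k,d_k)$ have a positive density, so every limit of successors of $S$ under regular data is a valid move. Below, we pass to subsequences along which $C^+$ converges. Data that are not regular are replaced by regular data so close that the stated orders of magnitude are unchanged. Partition the nodes into groups with equal $w_k$.

\emph{Move 1.} Let all $(x_k,d_k)$ tend to zero. Then $\psi_k\to w_k$ and $t_k\to w_k$. By~\eqref{eq:near}, the weights between different groups tend to zero. In the limit, the $w_k$ are unchanged and $C$ is block diagonal.

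\emph{Moves 2 and 3.} Fix a unit vector $e$, take $x_k=be$ and $d_k=x_k^\top w_k+b^{-4}$, and let $b\to\infty$. With $s_k=\sum_\ell c_{\ell k}$, block diagonality gives
\begin{equation*}
\psi_k=w_k+\mu s_kb^{-3}e,\qquad q_k=(b^{-3}-\mu s_kb^{-1})\,e .
\end{equation*}
In the limit, the $w_k$ are again unchanged and $C$ is again block diagonal. If $s_k>0$, then $\|t_k-\psi_k\|$ has order $b^{-1}$, whereas the $\psi_\ell$ of its group lie within $O(b^{-3})$ of each other. Row $k$ of $C^+$ thus becomes uniform on the group. Every group contains a node with $s_k>0$, so all $s_k$ are positive after Move 2. Repeating the move makes $C$ uniform on every group.

\emph{Move 4.} Choose $w'$, different from all $w_k$, such that the collapsed state $w'$ lies in $\mathcal{U}$. Take $x_k=\tau(w'-w_k)$ and $d_k=x_k^\top w_k+1/(\mu\tau)$. Then $\psi_k=w'$ for all $k$, and $q_k\neq0$ for small $\tau>0$. The next state is the collapsed state $w'$.
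\end{IEEEproof}

\begin{theorem}\label{th:neg}
\textbf{(Almost sure collapse)} Consider either algorithm on a fully connected network under Assumption~1, and suppose $\gamma<0$. There is $\mu_0>0$, depending on the model, such that for every $\mu\le\mu_0$ and every initial state the network collapses with probability one. Moreover,
\begin{equation}\label{eq:msd}
\lim_{n\to\infty}\MSD(n)=\frac1N\sum_k\|w_k^\star-w^o\|^2+\E\|w^c(0)-w^o\|^2\ \ge\ \frac1N\sum_k\|w_k^\star-w^o\|^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $h(S)$ be the probability of collapse from $S$. By Lemma~\ref{le:local}, $h(S)\ge\frac12\Pr\{S(4)\in\mathcal{U}\mid S(0)=S\}$. The right-hand side is lower semicontinuous, and it is positive by Lemma~\ref{le:access}. So $h$ is bounded away from zero on each compact set $\{M\le M_0\}$. By Lemma~\ref{le:bounded} and Fatou's lemma, $\liminf_nM(n)<\infty$ a.s., and hence $\limsup_nh(S(n))>0$ a.s. By L\'evy's zero--one law, $h(S(n))$ converges to the indicator of collapse, which must therefore equal one. Finally, Lemma~\ref{le:bounded} makes the squared errors uniformly integrable, and~\eqref{eq:msd} follows from~\eqref{eq:centmom}.
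\end{IEEEproof}

Non-cooperative LMS has a steady-state MSD of order $\mu$. When $\gamma<0$ and the tasks are not all equal, clustering with reciprocity is therefore worse than no cooperation by a factor of order $1/\mu$. Its limit~\eqref{eq:msd} is exactly that of diffusion LMS with fixed uniform weights.

\subsection{Behavior for a positive exponent}

We now turn to the converse for the unnormalized algorithm. Its scale invariance lets us treat all values of $\bar w$ at once. Define
\begin{equation}
s=(1+\|\bar w-w^o\|^2)^{1/2},\quad \hat v=\frac{\bar w-w^o}s,\quad \vartheta=\Big(\hat v,\frac1s\Big),\quad Z=\Big(\frac Ys,\tC\Big),\quad \zeta=\|Z\| .
\end{equation}
We let $\vartheta$ range over the closed hemisphere $\Theta$, which includes $1/s=0$. Put $\hat y_k=y_k/s$, and introduce $\hat g_k=g_k(\bar w)/s$, $\hat\psi_k=(\psi_k-\bar w)/(\mu s)$ and $\hat q_k=q_k/s$. Then
\begin{align}
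\hat g_k&=x_k\big[x_k^\top\big((w_k^\star-w^o)/s-\hat v\big)+z_k/s\big], \label{eq:ghat}\\
\hat\psi_k&=\hat y_k+\sum_\ell c_{\ell k}(\hat g_\ell-\mu x_\ell x_\ell^\top\hat y_k),\qquad \hat q_k=\hat g_k-\mu x_kx_k^\top\hat\psi_k .
\end{align}
The bracket in~\eqref{eq:ghat} is a nonzero linear form for every $\vartheta\in\Theta$. The weight $a_{\ell k}^+$ is proportional to $1/P_{\ell k}$, where $P_{\ell k}=\|\hat q_k+\hat\psi_k-\hat\psi_\ell\|^2$ is a polynomial in the data. The vector $\hat p=(\bar w^+-\bar w)/(\mu s)$ is a convex combination of the $\hat\psi_k$, and
\begin{equation}\label{eq:s}
(s^+/s)^2=1+2\mu\,\hat v^\top\hat p+\mu^2\|\hat p\|^2 .
\end{equation}
These formulas also make sense at $\mu=0$. Let $B^\vartheta$ and $T^\vartheta(U)$ be defined as $B$ and $T(U)$, with $\hat g_k$ in place of $g_k(w^o)$. For a constant $\zeta_1\in(0,1]$, let $\tau$ be the first time at which $\zeta>\zeta_1$, and set
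\begin{equation}
X_m=\log\frac{\min\{\zeta(m\wedge\tau),\zeta_1\}}{\zeta(0)},\qquad
\Lambda_m(\vartheta,U)=\E\log\|B^\vartheta_{m-1}\cdots B_1^\vartheta\,T_0^\vartheta(U)\| .
\end{equation}

\begin{lemma}\label{le:block}
\textbf{(Growth of a small disagreement)} Consider the unnormalized algorithm.
\begin{enumerate}
\item[(a)] The successor of a non-collapsed state is a.s.\ non-collapsed.
\item[(b)] There is $\zeta_1$ such that, for each $m$, the variables $X_m$ with $\mu\le\zeta_1$ and $0<\zeta(0)\le\zeta_1$ form a light family.
\item[(c)] Along any sequence with $\mu\to0$, $\zeta(0)\to0$, $\vartheta(0)\to\vartheta$ and $Z(0)/\zeta(0)\to U$,
\begin{equation}\label{eq:limits}
\E X_m\to\Lambda_m(\vartheta,U),\qquad
\limsup\ \frac1\mu\,\E\log\frac{s^2(m\wedge\tau)}{s^2(0)}\le-2m\,\hat v^\top\bar R\,\hat v .
\end{equation}
In particular, $\Lambda_m$ is finite and continuous on the compact set of such limits $(\vartheta,U)$.
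\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Since $P_{\ell k}/P_{kk}=a_{kk}^+/a_{\ell k}^+$, we have for all $k,\ell$
\begin{equation}\label{eq:lower}
\zeta^+\ge\|\tC^+\|\ge\frac1{4N}\min\Big\{1,\frac{|P_{\ell k}-P_{kk}|}{P_{kk}}\Big\}.
\end{equation}
For a given pair $k,\ell$, write $b_j=c_{jk}-c_{j\ell}$.

(a) The constant term of $P_{\ell k}-P_{kk}$ is $\|\hat y_k-\hat y_\ell\|^2$. If $Y=0$, its part of degree four is $(\sum_jb_j\hat g_j)^\top(2\hat g_k+\sum_jb_j\hat g_j)$. As $|b_k|\le1$, this vanishes identically only if all $b_j$ are zero. In a non-collapsed state, some $P_{\ell k}-P_{kk}$ is thus a nonzero polynomial, and~\eqref{eq:lower} applies.

(b) Up to a polynomial with coefficients $O(\mu\zeta+\zeta^2)$, the difference $P_{\ell k}-P_{kk}$ equals
\begin{equation}\label{eq:linpart}
2\,\hat g_k^\top(\hat y_k-\hat y_\ell)+2\sum_jb_j\,\hat g_k^\top\hat g_j .
\end{equation}
The $N+1$ terms have different degrees in the variables of the individual nodes and cannot cancel. So~\eqref{eq:linpart}, which is linear in $Z$, vanishes for all $k,\ell$ only if $Z=0$. By compactness of $\Theta$, some pair has $\|P_{\ell k}-P_{kk}\|_2\ge\kappa\zeta$ when $\zeta_1$ is small. Also $\|P_{kk}\|_2\le K$. Lemma~\ref{le:poly} and~\eqref{eq:lower} now bound the lower tail of $X_1$.

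For the upper tail, let $\Omega$ be the maximum of $2$, the norm of the data, and the values of $1/\|\hat q_k\|$ and $s/s^+$ at $Z=0$. At $Z=0$, the polynomials $\|\hat q_k\|^2$ and $(s^+/s)^2$ are within $O(\mu)$ of $\|\hat g_k\|^2$ and $1$. Hence $\log\Omega$ is light. By the mean value theorem, $\zeta^+\le\Omega^K\zeta$ whenever $\Omega^K\zeta\le1$. So $X_1\le K\log\Omega$ in all cases. Finally, $X_m$ is a sum of at most $m$ increments that obey these bounds conditionally.

(c) For almost all data, $(\vartheta^+,Z^+)$ is a smooth function of $(\mu,\vartheta,Z)$ near $(0,\vartheta,0)$. It preserves $Z=0$, and $\vartheta^+=\vartheta$ at $\mu=0$. By the calculation leading to~\eqref{eq:jac}, the derivative of $Z^+$ in $Z$ at that point is $U\mapsto(0,T^\vartheta(U))$. Almost surely, therefore, $\tau>m$ eventually along the sequence, and $X_m$ converges to the logarithm that defines $\Lambda_m$. Part (b) gives convergence of the means. A function obtained as the limit along every such sequence is continuous.

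By~\eqref{eq:s}, $\mu^{-1}\log(s^+/s)^2\le2\hat v^\top\hat p+\mu\|\hat p\|^2$. Before time $\tau$, $\|\hat p\|$ is bounded by a fixed polynomial in the norm of the data. Moreover $\hat p\to\frac1N\sum_k\hat g_k$, which has mean $-\bar R\hat v$. Dominated convergence completes the proof.
\end{IEEEproof}

\begin{theorem}\label{th:pos}
\textbf{(No collapse)} Consider the unnormalized algorithm on a fully connected network under Assumption~1, and suppose $\gamma>0$. There are $\mu_0,\zeta_0>0$ such that, for every $\mu\le\mu_0$ and every non-collapsed initial state, $\zeta(n)>\zeta_0$ infinitely often a.s. In particular, collapse has probability zero.
\end{theorem}

\begin{IEEEproof}
At $\hat v=0$, Lemma~\ref{le:irr} gives $\Lambda_m\ge(m-1)\gamma-K$, with $K$ independent of $m$. Fix $m$ so that this is at least $3$. By continuity and compactness, there is $\beta>0$ with $\Lambda_m+2m\beta\,\hat v^\top\bar R\hat v\ge2$ for all $(\vartheta,U)$. Consider the nonnegative function
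\begin{equation}
\Phi=\log\frac{\zeta_1}{\min\{\zeta,\zeta_1\}}+\frac\beta\mu\log s^2 .
\end{equation}
There are $\mu_0$ and $\zeta_0<\zeta_1$ such that $\E\Phi(m\wedge\tau)\le\Phi(0)-1$ whenever $\mu\le\mu_0$ and $0<\zeta(0)\le\zeta_0$. Otherwise, a convergent subsequence of counterexamples would contradict~\eqref{eq:limits}.

From such a state, let $j^*$ be the first $j$ with $\zeta(jm\wedge\tau)>\zeta_0$. The process $\Phi(jm\wedge\tau)+j$, stopped at $j^*$, is a nonnegative supermartingale. Hence $\E j^*\le\Phi(0)<\infty$. By Lemma~\ref{le:block}(a), $\zeta$ never vanishes, so the argument applies after every return to $\{\zeta\le\zeta_0\}$. Collapse would imply $\zeta(n)\to0$.
\end{IEEEproof}

\section{Influence of network size, filter length and normalization}

It remains to determine the sign of $\gamma$. Without normalization, the entries of $B$ are $\frac2N\,g_k^\top g_\ell/\|g_k\|^2$. Multiplying each $g_k$ by its own positive constant conjugates $B$ by a fixed diagonal matrix and leaves $\gamma$ unchanged.

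\subsection{Long filters with arbitrary tasks}

The diagonal entries of $B$ equal $2/N$. For long filters the gradients are nearly orthogonal, which suggests that $\gamma$ is close to $\log(2/N)$. The off-diagonal entries have no mean, however, because the error at a node can be arbitrarily small. We control them by truncation. For $L\ge6$, define
\begin{equation}\label{eq:Gamma}
\epsilon_L=\frac{4\sqrt{L+26}}{L-5},\qquad
\Gamma(N,L)=\int_0^1\log\Big(\frac2N+\frac{\epsilon_L}y\Big)dy
=\frac N2\Big[\Big(\frac2N+\epsilon_L\Big)\log\Big(\frac2N+\epsilon_L\Big)-\epsilon_L\log\epsilon_L\Big].
\end{equation}

\begin{theorem}\label{th:long}
\textbf{(Collapse for all tasks)} For the unnormalized algorithm with white regressors and $L\ge6$, we have $\gamma\le\Gamma(N,L)$ for all tasks and all input and noise variances. In particular, Theorem~\ref{th:neg} applies if $N\ge3$ and $L\ge2500$, or if $N\ge20$ and $L\ge200$.
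\end{theorem}

\begin{IEEEproof}
We treat $B^\vartheta$ for any $\vartheta\in\Theta$, which includes $B$. After conjugation, its entries are $\frac2Nf_k^\top h_\ell$, where
\begin{equation*}
h_k=e_kx_k,\qquad f_k=\frac{x_k}{e_k\|x_k\|^2}.
\end{equation*}
Here $x_k\sim\mathcal{N}(0,I)$ and $e_k\sim\mathcal{N}(0,1)$ are jointly Gaussian, and different nodes are independent. Let $\beta_k=\E h_k$. Then $\|\beta_k\|\le1$ and $\E\|h_k\|^2=L+2\|\beta_k\|^2$. We use the norm
\begin{equation}\label{eq:star}
\|u\|_*^2=\E\Big\|\sum_ku_kh_k\Big\|^2=\sum_k(L+\|\beta_k\|^2)u_k^2+\Big\|\sum_ku_k\beta_k\Big\|^2 .
\end{equation}
Fix $u$ with $\|u\|_*=1$. Its image is $\frac2Nu+r$, where $r_k=\frac2Nf_k^\top b_k$ and $b_k=\sum_{\ell\ne k}u_\ell h_\ell$. For $t\in(0,1]$, let $\tilde f_k$ equal $f_k$ if $|e_k|>t/N$ and zero otherwise, and define $\tilde r$ accordingly. Then $\Pr\{\tilde r\neq r\}\le t$.

\emph{Step 1: moments of $\tilde f_k$.} Write $x_k=\beta_ke_k+\eta_k$, with $\eta_k$ centered and independent of $e_k$. Choose coordinates with $\beta_k$ on the first axis. The other $L-1$ coordinates of $x_k$ are standard and independent of $(x_{k,1},e_k)$. The map $x\mapsto x/\|x\|^2$ is odd, and its derivative has operator norm $\|x\|^{-2}$. Therefore $\E\{x_k/\|x_k\|^2\mid e_k\}$ vanishes at $e_k=0$ and is Lipschitz in $e_k$ with constant $\E\chi_{L-1}^{-2}=1/(L-3)$.

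By symmetry, $\E\{x_kx_k^\top/\|x_k\|^4\mid e_k\}$ is diagonal. Its first entry is at most $(1-\|\beta_k\|^2+\|\beta_k\|^2e_k^2)/((L-3)(L-5))$, and the others are at most $1/((L-1)(L-3))$. Since $\E\{e_k^{-2};|e_k|>t/N\}\le N/t$ and $1\le N/t$, we obtain for every fixed $y$
\begin{equation}\label{eq:fmom}
\|\E\tilde f_k\|\le\frac1{L-3},\qquad \E(\tilde f_k^\top y)^2\le\frac{N\|y\|^2}{t(L-5)^2}.
\end{equation}

\emph{Step 2: the first term of~\eqref{eq:star}.} Completing the square in $u_k$ gives
\begin{equation*}
1=\E\|b_k\|^2+2u_k\beta_k^\top\E b_k+(L+2\|\beta_k\|^2)u_k^2\ge\Big(1-\frac1{L+2}\Big)\E\|b_k\|^2 .
\end{equation*}
As $b_k$ is independent of $\tilde f_k$, it follows from~\eqref{eq:fmom} that $(L+1)\sum_k\E\tilde r_k^2\le4(L+2)/(t(L-5)^2)$.

\emph{Step 3: the second term of~\eqref{eq:star}.} We use the usual decoupling by random subsets~\cite[Section 6.1]{Ver18}. Let $\mathcal{I}$ be a uniformly random subset of the nodes, and let $b_{\mathcal I}=\sum_{\ell\notin\mathcal I}u_\ell h_\ell$. Then
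\begin{equation*}
\sum_k\tilde r_k\beta_k=4\,\E_{\mathcal I}\Big\{\frac2N\sum_{k\in\mathcal I}(\tilde f_k^\top b_{\mathcal I})\,\beta_k\Big\}.
\end{equation*}
Given $\mathcal I$ and $b_{\mathcal I}$, the summands are independent. By~\eqref{eq:fmom}, the vector in braces has conditional mean square at most
\begin{equation*}
4\|b_{\mathcal I}\|^2\Big(\frac1{t(L-5)^2}+\frac1{(L-3)^2}\Big)\le\frac{8\|b_{\mathcal I}\|^2}{t(L-5)^2}.
\end{equation*}
Also $\E\|b_{\mathcal I}\|^2=\frac14+\frac14\sum_\ell u_\ell^2\,\E\|h_\ell\|^2\le\frac34$. Jensen's inequality gives $\E\|\sum_k\tilde r_k\beta_k\|^2\le96/(t(L-5)^2)$.

\emph{Step 4: conclusion.} Adding the two terms gives $\E\|\tilde r\|_*^2\le\epsilon_L^2/(4t)$. For $\rho\ge\epsilon_L$, the choice $t=\epsilon_L/(2\rho)$ yields
\begin{equation*}
\Pr\{\|r\|_*>\rho\}\le t+\frac{\epsilon_L^2}{4t\rho^2}=\frac{\epsilon_L}\rho .
\end{equation*}
Thus $\|\frac2Nu+r\|_*$ is stochastically dominated by $2/N+\epsilon_L/y$, with $y$ uniform on $(0,1)$. Applying this successively to each column of the product gives, for $0<\theta<1$,
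\begin{equation}\label{eq:frac}
\E\|B_m^\vartheta\cdots B_1^\vartheta\|^\theta\le K\Big[\int_0^1\Big(\frac2N+\frac{\epsilon_L}y\Big)^\theta dy\Big]^m .
\end{equation}
The constant accounts for the conjugation and the change of norm. It does not depend on $m$ or, by compactness, on $\vartheta$. Apply Jensen's inequality, let $m\to\infty$, and then let $\theta\to0$ to obtain $\gamma\le\Gamma(N,L)$. The function $\Gamma$ decreases in both arguments, and~\eqref{eq:Gamma} gives $\Gamma(3,2500)<-0.02$ and $\Gamma(20,200)<-0.02$.
\end{IEEEproof}

Theorem~\ref{th:neg} leaves open the possibility that the algorithm performs well for a long time before it collapses. Because~\eqref{eq:frac} is uniform in $\vartheta$, we can exclude this in the mean-square sense.

\begin{corollary}\label{co:transient}
\textbf{(Transient MSD)} In the setting of Theorem~\ref{th:long}, suppose $\Gamma(N,L)<0$ and initialize with $w_k(0)=0$ and $C(0)=I$. There are $p,\mu_0>0$, depending on the model, such that for every $\mu\le\mu_0$
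\begin{equation}\label{eq:never}
\Pr\Big\{\max_k\|w_k(n)-\bar w(n)\|\le\mu\,s(n)\ \text{ for all }n\Big\}\ge p .
\end{equation}
If the tasks are not all equal, then $\inf_{0<\mu\le\mu_0}\,\inf_{n\ge0}\MSD(n)>0$.
\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:frac} with small $\theta$, there is $m$ with $\Lambda_m\le-2$ for all $(\vartheta,U)$. By Lemma~\ref{le:block} and compactness, there are $\mu_0$ and $\zeta_0<\zeta_1$ such that $\E X_m\le-1$ whenever $\mu\le\mu_0$ and $0<\zeta(0)\le\zeta_0$. Since $X_m$ is light, $\E e^{\theta X_m}\le1$ for some fixed $\theta>0$. Define $j^*$ as in the proof of Theorem~\ref{th:pos}. Then $\min\{\zeta(jm\wedge\tau),\zeta_1\}^\theta$, stopped at $j^*$, is a supermartingale, and
\begin{equation*}
\Pr\{\tau<\infty\}\le\Pr\{j^*<\infty\}\le(\zeta(0)/\zeta_0)^\theta .
\end{equation*}

From the stated initialization, the data $x_k=e$, $d_k=1$, with $e$ a unit vector, give $\psi_k=\mu e$ and $q_k=(1-\mu)e$. The next state is collapsed. The scaled iteration is continuous at these data, uniformly in $\mu\in[0,\mu_0]$. So $\zeta(1)\le2^{-1/\theta}\zeta_0$ on a neighborhood of them that does not depend on $\mu$. Half its probability is a valid $p$.

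If the tasks are not all equal, then $(\frac1N\sum_k\|\bar w-w_k^\star\|^2)^{1/2}\ge\kappa s$ for every $\bar w$. On the event in~\eqref{eq:never}, the root-mean-square error over the nodes is thus at least $(\kappa-\mu)s\ge\kappa/2$ at all times, once $\mu_0\le\kappa/2$.
\end{IEEEproof}

\subsection{Exact thresholds for close tasks}

The filter lengths in Theorem~\ref{th:long} are only sufficient. Exact thresholds can be obtained near the single-task configuration, where $g_k(w^o)=z_kx_k$ and ratios of noise samples are Cauchy variables. For $L\ge2$, with $\Psi$ the digamma function, let
\begin{equation}
\gamma_L=\log\frac4{\pi(L-1)}+\frac12\Big[\Psi\Big(\frac L2\Big)-\Psi\Big(\frac12\Big)\Big].
\end{equation}

\begin{theorem}\label{th:seven}
\textbf{(Exponent for equal tasks)} Consider the unnormalized algorithm with white regressors and equal tasks.
\begin{enumerate}
\item[(a)] If $N=2$ or $L=1$, then $\gamma>0$.
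\item[(b)] For fixed $L\ge2$, we have $\gamma\to\gamma_L$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By conjugation, we may take all $x_k$ and $z_k$ standard. Primes denote the data of the next instant. We use two properties of independent standard Cauchy variables $\mathsf{c},\mathsf{c}_k$. The sum $\sum_kb_k\mathsf{c}_k$ has the law of $\mathsf{c}\sum_k|b_k|$, and $\E\log|a+b\,\mathsf{c}|=\frac12\log(a^2+b^2)$.

(a) For $N=2$, the vector $u^+=Bu$ has entries $u_1+b_1(z_2/z_1)u_2$ and $u_2+b_2(z_1/z_2)u_1$, where $b_k=x_1^\top x_2/\|x_k\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\E\{\log|u_1^+u_2^+|\mid x_1,x_2\}=\tfrac12\log\big[(u_1^2+b_1^2u_2^2)(u_2^2+b_2^2u_1^2)\big]\ge\log|u_1u_2|+\log(1+b_1b_2).
\end{equation*}
Since $\|u\|^2\ge|u_1u_2|$, iteration gives $\gamma\ge\frac12\E\log(1+b_1b_2)>0$.

For $L=1$, the matrix $B$ has rank one, and
\begin{equation*}
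\gamma=\E\log\Big|\frac2N\sum_k\frac{z_k'x_k'}{z_kx_k}\Big|=\E\log\Big(\frac2N\sum_k\Big|\frac{x_k'}{x_k}\Big|\Big)\ge\log2
\end{equation*}
by concavity of the logarithm.

(b) In this part, constants do not depend on $N$. Let $u_{n+1}=B_nu_n$ with $u_0\ne0$, and let $\delta_n=G_n(w^o)u_n$. Given $u_n$, the polynomial $\|\delta_n\|^2$ has mean $L\|u_n\|^2$ and $L^2$ norm at most $K\|u_n\|^2$. So $\log(\|\delta_n\|/\|u_n\|)$ is light, and Lemma~\ref{le:irr} gives $\gamma=\lim_n\frac1n\E\log\|\delta_n\|$.

Condition on $u_n=u$, normalized so that $\|u\|=1$. Let $\delta=\sum_ku_kz_kx_k$ and $\nu=\delta/\|\delta\|$. Given everything except the $x_k'$, the vector $\delta_{n+1}$ is centered Gaussian with covariance $\|\delta\|^2(\nu^\top\Xi\,\nu)I$, where
\begin{equation*}
\Xi=\frac4{N^2}\sum_k\Big(\frac{z_k'}{z_k}\Big)^2\frac{x_kx_k^\top}{\|x_k\|^4}.
\end{equation*}
The mean increment of $\log\|\delta_n\|$ is therefore $\E\log\chi_L+\frac12\E\log(\nu^\top\Xi\,\nu)$. It suffices to show that this tends to $\gamma_L$ along every sequence of unit vectors $u\in\mathbb{R}^N$, $N\to\infty$.

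\emph{Step 1: a fixed direction.} Let $\eta,\eta_k$ be further independent standard Gaussian variables. Then
\begin{equation}\label{eq:cauchy}
\eta\sqrt{\Xi_{11}}\ \overset{d}{=}\ \frac2N\sum_k\frac{z_k'}{z_k}\,\frac{\eta_kx_{k,1}}{\|x_k\|^2}\ \overset{d}{=}\ \mathsf{c}\,V_N,\qquad V_N=\frac2N\sum_k\frac{|\eta_kx_{k,1}|}{\|x_k\|^2}.
\end{equation}
Separating the radius and direction of $x_k$, and using $\E\chi_L=(L-1)\E\chi_L^{-1}$, we find $\E V_N=4/(\pi(L-1))$. The variable $\log V_N$ lies between an average of integrable i.i.d.\ logarithms and $V_N$, so it is uniformly integrable. The law of large numbers gives
\begin{equation}\label{eq:fixed}
\tfrac12\E\log\Xi_{11}\to\log\frac4{\pi(L-1)}-\E\log\chi_1 .
\end{equation}

\emph{Step 2: the logarithms of the eigenvalues of $\Xi$ are uniformly integrable.} By~\eqref{eq:cauchy}, $\E\,\Xi_{11}^{1/4}$ is bounded, and hence so is $\E(\mathrm{trace}\,\Xi)^{1/4}$. For the smallest eigenvalue, form $L$ disjoint groups of $j=\lfloor N/L\rfloor$ nodes, and retain in each the node with the largest $|z_k'/z_k|$. Since $\Pr\{|\mathsf{c}|<y\}\le y/(y+\frac14)$, this largest value is below $j/t$ with probability at most $(1+t/(4j))^{-j}\le4/t$. The retained regressors are independent standard Gaussian vectors. The smallest eigenvalue of the sum of their matrices $x_kx_k^\top/\|x_k\|^4$ has a law that does not depend on $N$. Its logarithm is integrable, by Lemma~\ref{le:poly} applied to the numerators and denominators of the determinant and the trace.

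\emph{Step 3: the direction $\nu$ decouples from $\Xi$.} Let $\mathcal I=\{k:|z_k|\le N^{-1/2}\}$, and let $\Xi^{\mathcal I}$ be the part of the sum $\Xi$ over $\mathcal I$. Since $\E\|x_k\|^{-3/2}<\infty$,
\begin{equation*}
\E\big(\mathrm{trace}(\Xi-\Xi^{\mathcal I})\big)^{3/4}\le KN^{-1/2}\,\E\{|z_1|^{-3/2};|z_1|>N^{-1/2}\}\le KN^{-1/4}.
\end{equation*}
Let $\delta^0=\sum_{k\notin\mathcal I}u_kz_kx_k$, and let $\nu^0$ be its direction, drawn uniformly and independently if $\delta^0=0$. We have $\E\|\delta-\delta^0\|^2\le L/N$, and $\log\|\delta\|$ is light. Hence $\nu-\nu^0\to0$ in probability. Given the noise samples, $\nu^0$ is independent of $\Xi^{\mathcal I}$, whose law is rotation invariant. Consequently,
\begin{equation*}
\nu^\top\Xi\,\nu+o_P(1)=(\nu^0)^\top\Xi^{\mathcal I}\nu^0\ \overset{d}{=}\ \Xi^{\mathcal I}_{11}=\Xi_{11}+o_P(1).
\end{equation*}
With Step 2, this gives $\E\log(\nu^\top\Xi\,\nu)-\E\log\Xi_{11}\to0$. The result follows from~\eqref{eq:fixed} and $\E\log\chi_L=\frac12[\log2+\Psi(L/2)]$.
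\end{IEEEproof}

The sign of $\gamma_L$ is now easy to determine. We have $\gamma_{L+2}-\gamma_L=\frac1L-\log\frac{L+1}{L-1}<0$, and
\begin{align*}
\gamma_5&=\tfrac43-\log\pi\approx0.189, &\gamma_6&=\tfrac34-\log\tfrac{5\pi}8\approx0.075,\\
\gamma_7&=\tfrac{23}{15}-\log\tfrac{3\pi}2\approx-0.017, &\gamma_8&=\tfrac{11}{12}-\log\tfrac{7\pi}8\approx-0.095 .
\end{align*}
Thus $\gamma_L>0$ for $2\le L\le6$ and $\gamma_L<0$ for $L\ge7$. By Lemma~\ref{le:irr}, a nonzero exponent keeps its sign under a small perturbation of the tasks. Theorems~\ref{th:neg}, \ref{th:pos} and~\ref{th:seven} then give the following statement.

\begin{corollary}\label{co:seven}
\textbf{(Three nodes and seven coefficients)} Consider the unnormalized algorithm with white regressors on a fully connected network, started from a non-collapsed state. For each $L$ there is $N_0(L)\ge3$ with the following property. If $N=2$ or $N\ge N_0(L)$, there is $r>0$, depending only on $N$, $L$ and the variances, such that for all tasks with $\max_{k,\ell}\|w_k^\star-w_\ell^\star\|<r$ and all sufficiently small $\mu$,
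\begin{equation}
\Pr\{\text{collapse}\}=
\begin{cases}
0,&N=2,\\
0,&N\ge N_0(L)\text{ and }L\le6,\\
1,&N\ge N_0(L)\text{ and }L\ge7 .
\end{cases}
\end{equation}
\end{corollary}

The radius $r$ does not shrink with $\mu$. The corollary therefore covers distinct tasks that non-cooperative LMS, with errors of order $\sqrt\mu$, separates easily. It also shows that the condition $N\ge3$ in Theorem~\ref{th:long} cannot be relaxed.

\subsection{Normalized gradients}

Normalization removes the scale invariance used above. Let $g_k=g_k(w^o)$, and let $g_k'$ be an independent copy. The product $B_m\cdots B_1$ can be regrouped into two end factors and $m-1$ factors distributed as $\frac2N\sum_kg_k'(g_k^\sharp)^\top$. It follows that
\begin{equation}\label{eq:normbound}
\gamma\le\E\log\Big[\frac2N\sum_k\|g_k'\|\Big(1+\frac\xi{\|g_k\|}\Big)\Big].
\end{equation}

\begin{corollary}\label{co:norm}
\textbf{(Collapse with normalization)} Consider the normalized algorithm on a fully connected network under Assumption~1, with any $N\ge2$ and $L\ge1$. If $\frac1N\sum_k\E\|g_k(w^o)\|<\frac12$, then $\gamma<0$ for all sufficiently small $\xi$, and Theorem~\ref{th:neg} applies.
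\end{corollary}

\begin{IEEEproof}
The right-hand side of~\eqref{eq:normbound} is finite by Lemma~\ref{le:poly}. As $\xi\downarrow0$, it decreases to $\E\log(\frac2N\sum_k\|g_k\|)$, which is negative by Jensen's inequality.
\end{IEEEproof}

Multiplying all reference signals $d_k$ by a constant multiplies the tasks, the noises and the $g_k(w^o)$ by that constant, and leaves every signal-to-noise ratio unchanged. Any problem satisfying Assumption~1 thus meets the condition of Corollary~\ref{co:norm} after a change of units.

\section{Conclusion and perspectives}

Reciprocity creates a feedback loop. Nearly uniform weights give the nodes nearly equal intermediate estimates, and these produce nearly uniform weights again. For fully connected networks with Gaussian data and small step-sizes, we proved that a negative Lyapunov exponent makes this loop capture the algorithm with probability one. We proved a converse for the unnormalized algorithm, and determined the sign of the exponent in several regimes. As a result, the algorithm of~\cite{CRS15} with reciprocity admits no steady-state clustering guarantee that holds for all connected networks.

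Several questions remain open. We have not estimated the time to collapse from a well-clustered state, which may be very long, or the probability $p$ in Corollary~\ref{co:transient}, which may be small. The smallest filter length that forces collapse of the unnormalized algorithm for all tasks, on large networks with white regressors, lies between $7$ and $200$. The absence of collapse does not by itself imply correct clustering. Finally, the absorbing states used here rely on full connectivity, and it would be useful to know whether dense networks show a long-lived version of the same behavior.

\end{document}
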